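# Regular Polygons in the Toy Model of Superposition: Existence, Stability and Learning Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the regular polygon critical points of the Toy Model of Superposition (TMS) with two hidden dimensions in the high sparsity limit. Chen, Lau, Mendel, Wei and Murfet found critical $k$-gons for $4\le k\le 8$, and conjectured that larger ones exist exactly when $4$ divides $k$. We prove that there is a unique critical regular $k$-gon for every $k\ge4$, and that it is a local minimum exactly when $k\le9$. For $k\ge5$ and any number of features, we determine which padded $k$-gons are local minima and compute their local learning coefficients. We also compute exact coefficients at $4$-gons, where the loss is not analytic. With six features, the coefficient falls from $8$ to $7$ across the transition $4^+\to5$ observed in SGD training, although earlier estimates indicated a rise.

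## 1 Introduction

An autoencoder that stores many sparse features in two dimensions tends to arrange them as a regular polygon (Elhage et al., 2022). Chen et al. (2023) made this observation the basis of a theory of phase transitions. They showed that regular $k$-gons with $4\le k\le8$ are critical points of the population loss. For $5\le k\le8$ they computed the *local learning coefficient* $\lambda=(3k-1)/2$, the measure of complexity that enters the Bayesian free energy.

Their classification left three questions open. Which larger polygons are critical? Which polygons remain local minima when unused features carry positive biases? What are the learning coefficients of the $4$-gons, which account for most of the plateaus they observed in training?

In our **first contribution** (Section 3.2) we prove existence and uniqueness of the critical regular $k$-gon for all $k$. This settles both conjectures of Chen et al. on large polygons, one of them in the negative. In our **second contribution** (Section 3.3) we decide local minimality for all $k\ge5$, with any number of features and any pattern of biases, and compute $\lambda$ at every minimum. Our **third contribution** is the exact value of $\lambda$ at $4$-gons, including every $4$-gon that is a local minimum when there are at most six features. Section 4 draws a consequence for the Bayesian antecedent hypothesis.

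The proofs are in the appendices. They use finitely many evaluations of explicit elementary expressions, which we record so that they can be checked with a calculator.

## 2 Related work

The closest work is Chen et al. (2023), whose potential and names for polygons we adopt. Besides the results above, they located the $12$-gon numerically and treated the $5^+$-gon with six features. For $4$-gons with four features they listed coefficients separately on the regions where the loss is smooth. For six features they relied on sampling estimates.

Other theories of superposition concern capacity and tight frames (Scherlis et al., 2022; Ivanov et al., 2026), loss bounds for power activations (Basu Roy Chowdhury and Weiner, 2026), and support recovery (Ivanitskiy et al., 2026). We know of no later work extending the classification of polygons. Learning coefficients come from singular learning theory (Watanabe, 2009), and we use the local, volume-based definition of Lau et al. (2023).

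Three of our tools are borrowed. The reduction to two variables is the principle of symmetric criticality (Palais, 1979). Fourier decomposition of the Hessian is the usual way to study rings of particles; see Kolokolnikov et al. (2011). The instability of large polygons resembles the clustering of particles whose pair potential has a negative Fourier coefficient (Likos et al., 2001).

## 3 Toy Model of Superposition

### 3.1 The TMS potential

The model is $x\mapsto\operatorname{ReLU}(W^TWx+b)$, where $W$ has columns $W_1,\dots,W_c\in\mathbb R^2$ and $b\in\mathbb R^c$. An input is a uniformly chosen coordinate vector multiplied by a uniform number in $[0,1]$. Write $g_{ij}=W_i\cdot W_j$ and
$$F(g,b)=3\int_0^1(gx+b)_+^2\,dx,\qquad p(g,b)=3\int_0^1x\,(gx+b)_+\,dx.$$
The mean squared error is $L=H/(3c)$, where the **TMS potential** is
$$H=\sum_{i=1}^cH_i,\qquad H_i=1-2p(g_{ii},b_i)+\sum_{j=1}^cF(g_{ij},b_i).\tag{1}$$
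It is invariant under $O(2)$ and under relabelling of features. The function $F$ is $C^1$ everywhere and $p$ is $C^1$ away from the origin. So $H$ is $C^1$ wherever no pair $(W_i,b_i)$ vanishes.

**Lemma 3.1.** *Near a parameter with $W_i=0$ and $b_i<0$ we have $H_i=1$. Near a parameter with $W_i=0$ and $b_i>0$ we have, with $\Sigma=\sum_{j=1}^cW_j$,*
$$H_i=1-\frac3{4c}+3c\Big(b_i-\frac1{2c}\Big)^2+3b_i\,W_i\cdot\Sigma+\sum_{j=1}^cg_{ij}^2-2\|W_i\|^2.\tag{2}$$

*Proof.* In the first case neuron $i$ never fires. In the second it always fires, so $p=g+\frac32b$ and $F=g^2+3gb+3b^2$. ∎

### 3.2 $k$-gon critical points

Let $4\le k\le c$ and $\alpha=2\pi/k$. A **regular $k$-gon** is a parameter which, up to the symmetries above, satisfies
$$W_j=l(\cos j\alpha,\sin j\alpha),\quad b_j=-\tau l^2\quad(j\le k),\qquad W_j=0,\quad b_j\ne0\quad(j>k),$$
with $l>0$ and $\tau<1$. (If $\tau\ge1$, no vertex neuron ever fires.) We call $\tau$ the *threshold* and the last $c-k$ features the *padding*. For $0<\tau<1$ put
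$$u_j=\cos j\alpha,\qquad\rho(\tau)=\frac\tau2+\frac1{1+\tau},\qquad E_k(\tau)=\sum_{j\in\mathbb Z/k,\ u_j>\tau}(u_j-\tau)^2\Big(1-\frac{\rho(\tau)}{u_j}\Big).$$

**Theorem 3.2.** *For each $k\ge4$ there is a pair $(l_k,\tau_k)$ such that, for every $c\ge k$, a regular $k$-gon is critical if and only if $(l,\tau)=(l_k,\tau_k)$ and all its positive padding biases equal $1/(2c)$. We have $(l_4,\tau_4)=(1,0)$. For $k\ge5$, $\tau_k$ is the unique zero of $E_k$ in $(0,1)$.*

*Proof.* See Appendix A. ∎

The critical $k$-gon with $\sigma$ positive padding biases is the **$k^{\sigma+}$-gon**.

| $k$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| $\tau_k$ | 0.2061 | 0.3545 | 0.4609 | 0.5371 | 0.5898 | 0.6180 | 0.5049 | 0.4370 |
| $l_k$ | 1.170 | 1.321 | 1.448 | 1.550 | 1.617 | 1.618 | 1.204 | 1.033 |
| bias | −0.282 | −0.618 | −0.967 | −1.291 | −1.542 | −1.618 | −0.732 | −0.467 |

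*Table 1: Critical $k$-gons. Each $\tau_k$ is located to within $10^{-4}$ by a sign change of $E_k$.*

The decagon has a closed form. Let $\gamma$ be the golden ratio, so that $\cos(\pi/5)=\gamma/2$. Substitution gives $E_{10}(1/\gamma)=0$, and the critical decagon has length $\gamma$ and bias $-\gamma$.

For $c>8$, Chen et al. conjectured that a critical $c$-gon exists if $4\mid c$, and that none exists otherwise. Theorem 3.2 proves the first conjecture and refutes the second for every such $c$.

Their computations assumed in addition that $\tau\le u_j$ for every $u_j>0$, so that each vertex neuron responds to all vertices at an acute angle. Call such a polygon *fully interfering*. If the conjectures are read with this restriction, the verdicts are reversed.

**Corollary 3.3.** *The critical $k$-gon is fully interfering if and only if $k\in\{4,5,6,7,8,12\}$.*

*Proof.* See Appendix B. ∎

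### 3.3 Local learning coefficients

A local minimum $w^*$ has **local learning coefficient** $\lambda$, with multiplicity one, if for every small ball $B$ about $w^*$,
$$\operatorname{Vol}\{w\in B:H(w)-H(w^*)<\varepsilon\}\asymp\varepsilon^\lambda\qquad(\varepsilon\to0).$$
Here $\asymp$ means that the ratio is bounded above and below by positive constants. This is the exponent of Lau et al. (2023), and it makes sense without analyticity.

**Theorem 3.4.** *Let $5\le k\le c$ and $0\le\sigma\le c-k$. The $k^{\sigma+}$-gon is a local minimum if and only if*
$$k\le9\quad\text{and}\quad\sigma\in\{0,\,c-k\}.$$
*In that case $H$ is Morse–Bott (minimally singular) there, and $\lambda=\dfrac{3(k+\sigma)-1}2$.*

*Proof.* See Appendices B, C and D. ∎

The **$4^{\sigma+,\phi-}$-gon** is obtained from the $4^{\sigma+}$-gon by making $\phi$ of its vertices *dead*. A dead vertex keeps its direction, but has $0<\|W_i\|^2<-b_i$. The other vertices are *live*.

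**Theorem 3.5.** *Consider a $4^{\sigma+,\phi-}$-gon and put $d=c-4-\sigma$.*

*(a) If $\sigma=0$ it is a local minimum, with the following coefficient.*

| dead vertices | none | one | two opposite | two adjacent | three | four |
|---|---|---|---|---|---|---|
| $\lambda$ | $c+\frac32$ | $\frac{c+5}2$ | $\frac{c+3}2$ | $2$ | $1$ | $0$ |

*(b) If $\sigma\ge1$ and $\phi\ge1$ it is not a local minimum. It is critical only if its columns sum to zero.*

*(c) Let $\sigma\ge1$ and $\phi=0$. If $c\le6$ or $3(d+3)^2\le4c$, it is a local minimum with $\lambda=c+\frac{3+\sigma}2$. If $\sigma\ge c/2$ and $d^2\ge2c+7$, it is not a local minimum.*

*Proof.* See Appendix E. ∎

Part (b) supplies a condition missing from the criticality statement for these points in Chen et al. Part (c) shows that the restriction $d=O(\sqrt c)$ has the right order, but we do not determine the exact boundary.

## 4 Bayesian Phase Transitions

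For a positive continuous prior $\varphi$, volume scaling at a local minimum gives
$$-\log\int_Be^{-nL(w)}\varphi(w)\,dw=nL(w^*)+\lambda\log n+O(1).$$
Chen et al. predict a Bayesian transition between two polygons at a root of
$$n\,\Delta L+\Delta\lambda\log n+\Delta_0=0,\tag{3}$$
where $\Delta_0$ is a constant derived from the prior. Their *Bayesian antecedent hypothesis* asserts that transitions seen in SGD training have Bayesian counterparts. Since training lowers the loss, their evidence rests mainly on estimates showing $\Delta\lambda>0$.

| polygon | $4^{---}$ | $4^-$ | $4$ | $4^+$ | $4^{++}$ | $5$ |
|---|---|---|---|---|---|---|
| estimate of Chen et al. | 1.02 | 2.99 | 5.30 | 5.76 | 6.20 | 7.71 |
| exact $\lambda$ | 1 | 5.5 | 7.5 | 8 | 8.5 | 7 |

*Table 2: Learning coefficients for $c=6$. The exact value for the $5$-gon is due to Chen et al.*

They report eight dynamical transitions for $c=6$. By Theorem 3.5(b), six of these start at points that are not local minima, where the expansion above does not apply. The other two are $5\to5^+$ and $4^+\to5$.

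**Corollary 4.1.** *For $c=6$, the transition $4^+\to5$ joins two local minima and has $\Delta L<0$ and $\Delta\lambda=-1$.*

*Proof.* The losses are $0.1042$ and $0.0687$. The coefficients are $8$ and $7$ by Theorems 3.5(c) and 3.4. ∎

With their value $\Delta_0=1.62$, equation (3) therefore has no root with $n\ge5$, whereas the estimate $\Delta\lambda=2$ gave $n\approx380$. So this transition fails their test for a Bayesian antecedent once exact coefficients are used. This is a statement about the asymptotic expansion. It does not exclude a crossing at moderate $n$ caused by lower-order terms, or by parts of a phase far from the polygon.

## 5 Conclusion

Critical regular polygons exist for every number of vertices, and those with more than nine are saddles. The apparent role of divisibility by four came from fixing the activation pattern in advance. Squares differ from larger polygons because their vertex biases vanish. This confines the unused columns, so the coefficient of the $4$-gon grows with $c$ and exceeds that of the $5$-gon once $c\ge6$. The exact boundary in Theorem 3.5(c) and the classification of irregular critical points remain open.

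## A Existence and uniqueness of $k$-gons

### A.1 Reduction to one equation

The dihedral group acts on parameters by orthogonal maps of the plane combined with relabellings of the vertices. It preserves $H$ and fixes a regular $k$-gon, so it fixes the gradient there. Hence it suffices to vary $l$, $\tau$ and the padding biases. By Lemma 3.1, a padding bias is critical exactly when it is negative or equals $1/(2c)$.

Put $a=l^2$. Each vertex contributes $1-2aP+a^2Q$ to (1), where
$$P=3\int_0^1x(x-\tau)_+\,dx,\qquad Q=3\sum_j\int_0^1(u_jx-\tau)_+^2\,dx.$$
Here each padding column counts as a term with $u_j=0$. The critical point equations are
$$a=P/Q,\qquad 2P'Q-PQ'=0.$$

If $\tau\le0$ then $P=1-\frac32\tau$ and
$$2P'Q-PQ'=9\sum_j\int_0^1(u_jx-\tau)_+\Big(\frac23-u_jx\Big)dx.$$
The integrals with $u_j\le0$ are nonnegative, and vanish when $\tau=0$. Those with $u_j>0$ equal $\frac13u_j(1-u_j)-\tau(\frac23-\frac12u_j)$. So the sum vanishes exactly when $\tau=0$ and $k=4$, and then $a=1$.

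If $0<\tau<1$, put $M_n=\sum_{u_j>\tau}(u_j-\tau)^n/u_j$. Then $P=\frac12(1-\tau)^2(2+\tau)$, $Q=M_3$ and $E_k=M_3-(\rho-\tau)M_2$. It follows that
$$2P'Q-PQ'=-3(1-\tau^2)E_k(\tau).\tag{4}$$
Since $\rho<1$, we have $E_k>0$ on $(u_1,1)$. This finishes the case $k=4$.

For $k\ge5$ we have $E_k(0^+)=\sum_{u_j>0}u_j(u_j-1)<0$, so $E_k$ has a zero. As $E_k$ is $C^1$, Theorem 3.2 follows from the next lemma.

### A.2 Every zero is an upward crossing

**Lemma A.1.** *If $k\ge5$ and $E_k(\tau)=0$, then $E_k'(\tau)>0$.*

*Proof.* Put $z_j=(1-u_j)/(1-\tau)$ and $\mu=\tau/(2+2\tau)<\frac14$. Let $\langle\cdot\rangle$ be the average over the indices with $z_j<1$, with weights $(1-z_j)^2/u_j$. We have $\rho-\tau=(1-\tau)(1-\mu)$, so $E_k=0$ says that $\langle z\rangle=\mu$.

Also $E_k'=2(\rho-\tau)M_1-(2+\rho')M_2$ and $\rho'=\frac12-(1-2\mu)^2$. Thus we must show
$$V:=\Big\langle\frac1{1-z}\Big\rangle>V_0(\mu):=2\mu+\frac3{4(1-\mu)}.\tag{5}$$

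**Case 1: $\tau\le\frac25$.** Here $\mu\le\frac17$, so $8\mu(1-\mu)<1$. Jensen's inequality gives $V\ge1/(1-\mu)>V_0$.

**Case 2: $\tau>\frac25$ and $k\le10$.** Only $j=0,\pm1$ occur, so $V=1+\mu/(1-z_1)$. Then (5) becomes
$$\frac1{1-z_1}>2-\frac{1-\tau^2}{\tau(2+\tau)}.$$
We have $z_1\ge0.19/(1-\tau)$. On the intervals $(0.4,0.52]$, $(0.52,0.62]$ and $(0.62,1)$, the left side is at least $1.46$, $1.65$ and $2$ respectively. The right side is increasing, and is less than $1.45$, $1.63$ and $2$.

**Case 3: $\tau>\frac25$ and $k\ge11$.** By convexity, $V_0(\mu)\le(13+56\mu)/18$ on $[\frac17,\frac14]$. Moreover $18-(1-z)(13+56z)=(1-7z)(5-8z)$. So it suffices to prove
$$\frac52+\sum_{j\ge1}\frac{G(z_j)}{u_j}>0,\qquad G(z)=(1-z)(1-7z)(5-8z),\tag{6}$$
where the sum is over $0<j\alpha<\arccos\tau$.

Call $j$ *bad* if $\frac17<z_j<\frac58$. These are the negative terms, and they are consecutive. Let $n$ be their number and $-N$ their sum. Let $\Pi\ge\frac52$ be the rest of (6). We show that $\Pi>N$.

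Put
$$y_j=\sqrt{z_j}=\frac{\sin(j\alpha/2)}{\sqrt{(1-\tau)/2}},\qquad h=\frac{\alpha}{\sqrt{2(1-\tau)}}.$$
Then $y_j\le jh$. On the bad range $\cos^2(j\alpha/2)\ge1-0.3\cdot\frac58>0.81$, so consecutive bad $y_j$ differ by at least $0.9h$.

*The positive part.* The function $G$ decreases on $[0,\frac17]$. For $0\le y\le1/\sqrt7$,
$$G(y^2)\ge5(1-\sqrt7y)(1+\sqrt7y)(1-2.6y^2)\ge5(1-\sqrt7y).$$
The trapezoid rule overestimates the integral of a convex function, so
$$\Pi\ge\frac52+5\sum_{j\ge1}(1-\sqrt7jh)_+\ge\frac5{2\sqrt7\,h}>\frac{0.94}h.\tag{7}$$

*The negative part.* Let $y_-=\sqrt{1/7}$, $y_+=\sqrt{5/8}$, and let $\bar y=0.5842\ldots$ be their mean. For $z=y^2\le1$ we have $y\le z/1.4+0.35$, and hence
$$(y+y_-)(y+y_+)(1-z)\le(1.835z+0.708)(1-z)\le1.17(1-0.6z).$$
The last step is a quadratic inequality with negative discriminant. Since $u_j\ge1-0.6z_j$, each bad term satisfies
$$-\frac{G(z_j)}{u_j}\le56\cdot1.17\,(y_j-y_-)(y_+-y_j)\le2.79-65.5\,(y_j-\bar y)^2.\tag{8}$$
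The spacing gives $\sum_{\rm bad}(y_j-\bar y)^2\ge0.81h^2n(n^2-1)/12$. Therefore
$$N\le2.79n-4.42\,h^2n(n^2-1).$$

*Comparison.* There is nothing to prove if $n=0$.

- If $n\ge3$, maximizing over $h$ gives $hN\le0.854\,n/\sqrt{n^2-1}<0.91$. Now use (7).
- If $n=2$, then $N\le5.58-26.5h^2$, which is below $\frac52$ when $h^2\ge\frac17$. Otherwise $\Pi\ge\frac52+G(h^2)\ge7.5-48h^2+91h^4$. Then $\Pi-N\ge1.92-21.5h^2+91h^4>0$.
- If the only bad index is $1$, use $\min_{[0,1]}G>-2.08$ and $u_1\ge\cos(2\pi/11)>0.84$. These give $N<\frac52$.
- Suppose the only bad index is $j\ge2$. If $z_j\ge0.45$, then (8) gives $N<\frac52$. Otherwise $z_1=z_2/(2+2u_1)<\frac18$, so $\Pi\ge\frac52+G(\frac18)>2.79\ge N$. ∎

## B $k$-gons with $k\ge12$

Write $\theta_0=\arccos\tau$. Define an even $2\pi$-periodic $C^2$ function by $\psi(\theta)=(\cos\theta-\tau)^3/\cos\theta$ on $[0,\theta_0]$ and $\psi=0$ on $[\theta_0,\pi]$. With $u=\cos\theta>\tau$,
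$$\psi''=2-4u^2+3\tau u-\tau^3(2u^{-3}-u^{-1}).\tag{9}$$
An ordered pair of vertices at angle $\theta$ contributes $a^2\psi(\theta)$ to $H$. If each vertex $j$ is rotated by an angle $\eta_j$, the quadratic Taylor term of $H$ is therefore
$$\frac{a^2}2\sum_{i,j}\psi''\big((j-i)\alpha\big)(\eta_j-\eta_i)^2.\tag{10}$$

**Lemma B.1.** *For $k\ge12$ and $\tau=\tau_k$, the form (10) takes a negative value. For $k\ge17$ we have $0.47<\tau_k<0.51$.*

### B.1 Proof for $12\le k\le35$

For $\eta_j=\cos mj\alpha$, the form (10) is a positive multiple of
$$\Lambda_k(m)=\sum_{0<j\alpha<\theta_0}\psi''(j\alpha)(1-\cos mj\alpha).$$
Table B.1 gives an interval on which $E_k$ changes sign. By Theorem 3.2 it contains $\tau_k$.

As a function of $\tau$, (9) increases up to $u^2/\sqrt{2-u^2}$ and is nonincreasing afterwards. We bound each term of $\Lambda_k(m)$ by its value at the point of the interval nearest to $u_j^2/\sqrt{2-u_j^2}$. The sum of these bounds, rounded up, is $\bar\Lambda$. It is negative in every case.

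| $k$ | interval | $10^3E_k$ at the endpoints | $m$ | $\bar\Lambda$ |
|---|---|---|---|---|
| 12 | [0.43, 0.44] | −1.5, 0.6 | 6 | −0.04 |
| 13 | [0.46, 0.47] | −1.5, 0.4 | 6 | −0.06 |
| 14 | [0.47, 0.51] | −4.1, 2.2 | 7 | −0.16 |
| 15 | [0.50, 0.53] | −1.5, 1.9 | 7 | −0.17 |
| 16 | [0.50, 0.53] | −1.8, 1.0 | 8 | −0.32 |
| 17 | [0.47, 0.51] | −2.8, 0.4 | 8 | −0.43 |
| 18 | [0.47, 0.51] | −0.4, 2.8 | 8 | −0.05 |
| 19 | [0.47, 0.51] | −2.1, 4.2 | 7 | −0.03 |

| $k$ | $10^3E_k$ | $\bar\Lambda$ | $k$ | $10^3E_k$ | $\bar\Lambda$ |
|---|---|---|---|---|---|
| 20 | −4.4, 3.0 | −0.12 | 28 | −6.1, 2.2 | −0.26 |
| 21 | −5.7, 1.6 | −0.19 | 29 | −5.1, 2.3 | −0.28 |
| 22 | −5.5, 1.0 | −0.22 | 30 | −4.6, 3.1 | −0.16 |
| 23 | −4.0, 1.4 | −0.23 | 31 | −5.4, 4.1 | −0.15 |
| 24 | −2.8, 2.7 | −0.09 | 32 | −6.4, 3.9 | −0.19 |
| 25 | −3.9, 3.9 | −0.09 | 33 | −7.0, 3.4 | −0.24 |
| 26 | −5.4, 3.4 | −0.15 | 34 | −7.0, 3.1 | −0.29 |
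| 27 | −6.2, 2.7 | −0.22 | 35 | −6.2, 3.1 | −0.29 |

*Table B.1: For $20\le k\le35$ the interval is $[0.47,0.51]$ and $m=7$. Values of $10^3E_k$ are accurate to $0.1$.*

### B.2 Proof for $k\ge36$

Now $\alpha\le\alpha_0:=\pi/18$. Let $f$ be even, continuous and $2\pi$-periodic, smooth on $[-\theta_0,\theta_0]$ and zero on $[\theta_0,\pi]$. Suppose $f'$ jumps by $J\ge0$ at $\theta_0$. Let $\mathcal V$ be the total variation on $[0,\pi]$ of the piecewise second derivative $f''$.

The Euler–Maclaurin formula reads
$$\alpha\sum_{j\in\mathbb Z/k}f(j\alpha)-\int_{-\pi}^\pi f=-\frac{\alpha^2}2\int_{-\pi}^\pi B_2(\{\theta/\alpha\})\,df'(\theta).$$
For the atoms of $df'$ use $B_2\ge-\frac1{12}$. For the rest, integrate by parts and use $|B_3|\le\sqrt3/36$. This gives
$$\frac\alpha2\sum_{j\in\mathbb Z/k}f(j\alpha)-\int_0^\pi f\le\frac{J\alpha^2}{24}+\frac{\mathcal V\alpha^3}{124}.\tag{11}$$
When $J=0$ the same bound holds for the absolute value.

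*Locating $\tau_k$.* Take $f=(u-\tau)_+^2(1-\rho/u)$ with $u=\cos\theta$ and $\tau\in\{0.47,0.51\}$. Then $J=0$, and the sum in (11) is $E_k(\tau)$. On the support,
$$f''=2-4u^2+(2\tau+\rho)u-\rho\tau^2(2u^{-3}-u^{-1}).$$
This is concave in $u$, and its tangent at $u=\frac34$ shows that $f''\le0.65$. Its values at $0$ and $\theta_0$ lie in $[-0.35,0]$ and $[-1.48,0]$. So $\mathcal V\le4.7$, and the error in (11) is below $2.1\cdot10^{-4}$. With $s=\sqrt{1-\tau^2}$,
$$\int_0^\pi f=\Big(\frac12+\tau^2+2\rho\tau\Big)\theta_0-\Big(\frac32\tau+\rho\Big)s-\rho\tau^2\log\frac{1+s}\tau.$$
This is less than $-5.9\cdot10^{-4}$ at $\tau=0.47$ and greater than $3.2\cdot10^{-4}$ at $\tau=0.51$. Hence $0.47<\tau_k<0.51$.

*An unstable direction.* Let $\eta$ be the indicator of the eight vertices $\lfloor nk/8\rfloor$, $1\le n\le8$. The gaps between them are $\lfloor k/8\rfloor\alpha$ or $\lceil k/8\rceil\alpha$, with mean $\pi/4$. Nonconsecutive marked vertices are more than $\theta_0$ apart. With $f=\psi''$, the form (10) therefore equals
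$$16a^2\Big(\sum_{0<j\alpha<\theta_0}f(j\alpha)-\bar f\Big),\tag{12}$$
where $\bar f$ is the value at $\pi/4$ of the piecewise linear interpolant of $f$ on $\alpha\mathbb Z$.

On $[0,\theta_0)$ the function
$$f''=16u^2-8-3\tau u-\tau^3(24u^{-5}-20u^{-3}+u^{-1})$$
decreases from $8-3\tau-5\tau^3$ to $12+12\tau^2-24\tau^{-2}$. So $\mathcal V\le195$. Also $J=6s^3/\tau\le8.8$ and $\int_0^\pi f=0$. By (11),
$$\sum_{0<j\alpha<\theta_0}f(j\alpha)\le-\tfrac12f(0)+0.112.$$

Let $x=\pi/4$, and let $x_-\le x\le x_+$ be the adjacent grid points. In divided differences, $f(x)-\bar f=-(x-x_-)(x_+-x)f[x_-,x,x_+]$. Since $f''$ decreases and $x+\alpha_0<\theta_0$, we have $f[x_-,x,x_+]\ge f[x,x,x+\alpha_0]$. From (9),
$$-\alpha_0^2f[x,x,x+\alpha_0]=f(x)+\alpha_0f'(x)-f(x+\alpha_0)\le0.0141+0.0304\tau+1.898\tau^3<0.284.$$
As $(x-x_-)(x_+-x)\le\alpha_0^2/4$, it follows that $\bar f\ge f(x)-0.071$.

Finally,
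$$f(x)+\tfrac12f(0)=-1+\Big(\frac32+\frac3{\sqrt2}\Big)\tau-\Big(\frac12+3\sqrt2\Big)\tau^3.$$
This is concave in $\tau$ and exceeds $0.209$ at both ends of $[0.47,0.51]$. So the bracket in (12) is less than $0.112+0.071-0.209<0$. ∎

*Proof of Corollary 3.3.* The case $k=4$ is immediate. For $5\le k\le8$ the least positive $u_j$ is $u_1>\tau_k$. For $k=9,10,11,12,13$ it is $0.174$, $0.309$, $0.415$, $0.5$, $0.121$ to three places. By Tables 1 and B.1, this is at least $\tau_k$ only for $k=12$. For $k\ge14$ it is at most $\sin\alpha<0.44<\tau_k$. ∎

## C $k$-gons with $5\le k\le11$

Let $c=k$ and $\tau=\tau_k$. By Table 1 we have $u_2<\tau<u_1$. So only adjacent vertices interact, and $H$ is analytic near the polygon. Put
$$u=\cos\alpha,\qquad v=\sin\alpha,\qquad t=\tau/u,\qquad\omega=u(1-t)^2(2+t).$$
Identify $\mathbb R^2$ with $\mathbb C$, and perturb the polygon to
$$W_j=l(e^{\mathrm ij\alpha}+Y_j),\qquad Y_j=e^{\mathrm ij\alpha}(\xi_j+\mathrm i\eta_j),\qquad b_j=a(-\tau+\beta_j).$$
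The first-order change in $g_{j,j+1}/a$ is $\delta_{j,j+1}=\delta_{j+1,j}=u(\xi_j+\xi_{j+1})-v(\eta_{j+1}-\eta_j)$. The second-order change in $g_{ij}/a$ is $Y_i\cdot Y_j$.

For adjacent vertices, $\partial_gF=a\omega$. Criticality in $l$ then says that the diagonal term $F-2p$ has $g$-derivative $-2a\omega u$. Locally $p=g+\frac32b-b^3/(2g^2)$. Hence the quadratic Taylor term of $H/a^2$ is
$$\sum_jR(\xi_j,\beta_j)+\sum_i\sum_{j=i\pm1}\Big[3\int_t^1(x\delta_{ij}+\beta_i)^2dx+\omega\big(Y_i\cdot Y_j-u|Y_i|^2\big)\Big],$$
where
$$R(\xi,\beta)=3\int_\tau^1(2x\xi+\beta)^2dx-\frac{3\tau}a(2\tau\xi+\beta)^2.$$

Write $(\xi_j,\beta_j,\mathrm i\eta_j)=\sum_{m=0}^{k-1}(\hat\xi_m,\hat\beta_m,\hat\eta_m)e^{\mathrm imj\alpha}$. The Taylor term becomes
$$k\sum_mq_m\big(\hat\xi_m,\hat\beta_m,\hat\eta_m\sin(m\alpha/2)\big).$$
Here $q_m$ is the Hermitian extension of the real form
$$q_m(\xi,\beta,\zeta)=\mathcal A+C^2\mathcal B-C\ell\zeta+D\zeta^2,\qquad C=\cos(m\alpha/2),$$
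with
$$\begin{aligned}
\mathcal A&=R(\xi,\beta)+6(1-t)\beta^2-4\omega u\xi^2,\\
\mathcal B&=\big(8(1-t^3)u^2+4\omega u\big)\xi^2+12(1-t^2)u\,\xi\beta,\\
\ell&=v\big(16(1-t^3)u+8\omega\big)\xi+12v(1-t^2)\beta,\\
D&=8(1-t^3)v^2-4\omega u.
\end{aligned}$$

| $k$ | $\mathcal A$: $\xi^2,\ \xi\beta,\ \beta^2$ | $q_1$: $\xi^2,\ \xi\beta,\ \beta^2$ | $q_1$: $\xi\zeta,\ \beta\zeta,\ \zeta^2$ |
|---|---|---|---|
| 5 | 3.78, 5.37, 3.93 | 4.20, 6.72, 3.93 | −3.24, −5.13, 4.98 |
| 6 | 3.29, 4.38, 3.07 | 4.42, 6.62, 3.07 | −4.55, −4.48, 3.63 |
| 7 | 2.76, 3.51, 2.52 | 4.50, 6.26, 2.52 | −4.84, −3.83, 2.62 |
| 8 | 2.29, 2.83, 2.16 | 4.48, 5.89, 2.16 | −4.74, −3.32, 1.93 |
| 9 | 1.89, 2.32, 1.93 | 4.45, 5.62, 1.93 | −4.57, −2.95, 1.45 |
| 10 | 1.57, 1.96, 1.85 | 4.56, 5.61, 1.85 | −4.57, −2.79, 1.13 |
| 11 | 1.24, 2.36, 2.84 | 6.41, 8.31, 2.84 | −6.92, −3.98, 0.66 |

*Table C.1: Coefficients of $\mathcal A$ and $q_1$, accurate to $0.01$.*

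**Lemma C.1.** *For $k=10,11$ the Hessian has a negative direction. For $5\le k\le9$ it is positive semidefinite, and its kernel is the direction of rotation. Moreover $q_1\ge\kappa_k(\xi^2+\beta^2+\zeta^2)$, where $\kappa_5=\kappa_6=0.2$ and $\kappa_7=\kappa_8=\kappa_9=0.05$.*

*Proof.* For $k=11$ the table gives $q_1(1,0,2)<-4$. For $k=10$, the exact values $\tau=1/\gamma$ and $a=\gamma^2$ give the coefficients of $\xi^2,\xi\zeta,\zeta^2$ as $4.5598$, $-4.5673$, $1.1285$ to four places. So $q_1(1,0,2)<-0.05$.

Let $k\le9$. Subtract $(\kappa_k+0.02)(\xi^2+\beta^2+\zeta^2)$ from the tabulated $q_1$. The result has positive leading minors in all five cases. For example, when $k=9$, completing the square in $\zeta$ leaves approximately $0.596\xi^2+0.735\xi\beta+0.283\beta^2$. The errors in the table have operator norm at most $0.02$, so the bound on $q_1$ follows. The table also shows that $\mathcal A$ is positive definite.

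For $1\le m\le k-1$, completing the square in $\zeta$ leaves $\mathcal A+C^2(\mathcal B-\ell^2/4D)$, with $0\le C^2\le\cos^2(\alpha/2)$. This is a convex combination of $\mathcal A$ and the form left by $q_1$. So $q_m$ is positive definite.

For $m=0$, the variable $\hat\eta_0$ is the rotation. The other two variables preserve regularity, and the potential per vertex is then $1-P^2/Q+Q(a-P/Q)^2$. By (4) and Lemma A.1, $(P^2/Q)''<0$ at $\tau_k$. So this function has a nondegenerate minimum. ∎

## D Including padding and positive biases

*Proof of Theorem 3.4.* The vertex biases are negative, so vertex neurons do not respond to small padding columns. Near the $k^{\sigma+}$-gon we therefore have
$$H=H^{(k)}+(c-k-\sigma)+\sum_{i\in I^+}H_i.\tag{13}$$
Here $H^{(k)}$ is the potential of the $k$ vertices alone, $I^+$ is the set of padding features with positive bias, and $H_i$ is given by (2).

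Suppose $k\ge10$. If the padding is held fixed, only $H^{(k)}$ varies. By Lemmas B.1 and C.1, the polygon is not a local minimum.

Suppose $0<\sigma<c-k$. Move a padding column with negative bias slightly away from zero. This leaves $H$ unchanged and makes $\Sigma\ne0$. At the new point, $\nabla_{W_i}H=\frac3{2c}\Sigma\ne0$ for $i\in I^+$. So $H$ takes smaller values arbitrarily near the polygon.

Suppose $k\le9$ and $\sigma=0$. By (13) and Lemma C.1, $H$ has a nondegenerate minimum in $3k-1$ coordinates and is independent of the others. So $\lambda=(3k-1)/2$.

Finally suppose $k\le9$ and $\sigma=c-k\ge1$. Put $T=\sum_{j\le k}W_j$ and $U=\sum_{i\in I^+}W_i$. At the polygon, $\sum_{j\le k}W_jW_j^T$ is $ka/2$ times the identity, and $ka>4$. The quadratic term of $\sum_{I^+}H_i$ is
$$\sum_{i\in I^+}\Big[3c\Big(b_i-\frac1{2c}\Big)^2+\frac{ka-4}2\|W_i\|^2\Big]+\frac3{2c}\,U\cdot(U+T).\tag{14}$$
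Use $\sum\|W_i\|^2\ge\|U\|^2/\sigma$, drop the term $\frac3{2c}\|U\|^2$, and minimize over $U$. Since $\sigma/c^2\le1/(4k)$, we find that (14) is at least
$$-\frac{9\|T\|^2}{32k(ka-4)}.$$

In the notation of Appendix C, $\|T\|^2=ak^2|\hat\xi_1-\hat\eta_1|^2$. The modes $1$ and $k-1$ together contribute $2ka^2q_1$. By Cauchy–Schwarz, they strictly dominate the negative term if
$$\frac{9\big(1+\sin^{-2}(\pi/k)\big)}{64\,a\,(ka-4)}<\kappa_k.$$
For $k=5,\dots,9$ the left side is less than $0.15$, $0.07$, $0.04$, $0.04$, $0.03$. So the inequality holds, and the Hessian of $H$ is positive semidefinite.

A null vector must move the vertices by a rotation. Then $T=0$, and (14) forces its remaining components to vanish. Hence $H$ is Morse–Bott with $3c-1$ normal directions, and $\lambda=(3c-1)/2$. ∎

## E $4$-gons

Let $I$ be the set of live vertices, and let $H^*$ be the value of $H$ at the polygon. Let vertex $i$ have polar angle $(i-1)\pi/2+\eta_i$. For $i\in I$ put $\nu_i=\|W_i\|^2-1$.

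Near the polygon, the dead vertices and the padding features with negative bias have $H_i=1$. For $i\in I$,
$$H_i=\Big(\nu_i+\frac32b_i\Big)^2+\frac34b_i^2+\sum_{j\ne i}F(g_{ij},b_i)+O(|b_i|^3).\tag{15}$$

### E.1 No positive biases

*Proof of Theorem 3.5(a).* The triangle inequality in $L^2[0,1]$ gives $|\sqrt{F(g,b)}-g_+|\le\sqrt3|b|$. Hence
$$H-H^*\asymp\sum_{i\in I}\Big[\nu_i^2+b_i^2+\sum_{j\ne i}(g_{ij})_+^2\Big].\tag{16}$$
In particular the polygon is a local minimum. Up to constant factors in $\delta$, the set $\{H-H^*<\delta^2\}$ is given by
$$|\nu_i|\le\delta,\qquad|b_i|\le\delta,\qquad g_{ij}\le\delta\qquad(i\in I,\ j\ne i).$$

Suppose $I$ contains two opposite vertices, say $1$ and $3$, and rotate so that $\eta_1=0$. Every side of the square has a live endpoint, and
$$g_{i,i+1}=-\|W_i\|\|W_{i+1}\|\sin(\eta_{i+1}-\eta_i).$$
So each of the four differences $\eta_{i+1}-\eta_i$ is at least $-O(\delta)$. They sum to zero, which forces $\eta_2,\eta_3,\eta_4=O(\delta)$.

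A padding column $(x,y)$ must then have $x=O(\delta)$. If $|I|=4$, it must also have $y=O(\delta)$. If $|I|<4$, then $y$ is restricted on at most one side, and ranges over an interval of length $\asymp1$. Conversely, these conditions with small constants imply all the constraints.

So the volume is $\asymp\delta^{2\lambda}$, where $2\lambda=11+2(c-4)$ if $|I|=4$, and $2\lambda=2|I|+3+(c-4)$ otherwise.

In the remaining cases we may take $I\subseteq\{1,2\}$. Suppose $\eta_4<\eta_1<\eta_2<\eta_3$, and that all padding columns point near the direction $(-1,-1)$. Then $g_{ij}<0$ for all $i\in I$ and $j\ne i$. These conditions do not involve $\nu_i$ or $b_i$, and they hold on a set of positive volume in every neighbourhood of the polygon. So the volume is $\asymp\delta^{2|I|}$, and $\lambda=|I|$. ∎

### E.2 Positive biases

*Proof of Theorem 3.5(b).* Since $\partial_gF(0,0)=0$, equation (2) gives $\nabla_{W_i}H=\frac3{2c}\Sigma$ for $i\in I^+$. So criticality requires $\Sigma=0$. Changing the length of a dead vertex changes $\Sigma$ but not $H$. Thus there are noncritical points with $H=H^*$ arbitrarily near the polygon, which is therefore not a local minimum. ∎

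*Proof of Theorem 3.5(c).* Rotate so that $\eta_1=0$. Locally, $H$ depends only on the vector $\mathbf z$ consisting of

- the eight numbers $\nu_i,b_i$ for $i\le4$, and the three angles $\eta_2,\eta_3,\eta_4$;
- the $c-4$ padding columns;
- the $\sigma$ numbers $b_i-\frac1{2c}$ for $i\in I^+$.

It has $2c+3+\sigma$ coordinates. Put $\epsilon=3/(2c)$ and $U=\sum_{I^+}W_i$. By (2) and (15), $H-H^*=\Phi(\mathbf z)+O(|\mathbf z|^3)$, where
$$\Phi=\sum_{i=1}^4K_i+3c\sum_{i\in I^+}\Big(b_i-\frac1{2c}\Big)^2+\epsilon\,U\cdot\Sigma,$$
$$K_i=\Big(\nu_i+\frac32b_i\Big)^2+\frac34b_i^2+\sum_jF(g_{ij},b_i).$$
Here $\Sigma$ and the $g_{ij}$ are replaced by their linearizations in $\mathbf z$. The last sum runs over the two adjacent vertices and the padding, since the opposite vertex contributes only $O(|b_i|^3)$.

The function $\Phi$ is continuous and positively homogeneous of degree two. If it is positive away from zero, then $H-H^*\asymp|\mathbf z|^2$ and $\lambda=c+\frac{3+\sigma}2$. When $U=0$, positivity follows from the argument of Section E.1. So it suffices to bound $\Phi$ below by a positive multiple of $\|U\|^2$.

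We bound the horizontal part $K_1+K_3+\epsilon U_x\Sigma_x$. The vertical part is treated in the same way. By symmetry we may assume $U_x=-y\le0$. Then
$$\Sigma_x=-y+\tfrac12(\nu_1-\nu_3)+X,$$
where $X$ is the sum of $g_{1j}$ over $n=d+2$ indices: the two adjacent vertices and the padding features with negative bias.

Cauchy–Schwarz against the function $(x-\frac12)_+$ gives $F(g,b)\ge\frac98(\frac56g+b)_+^2$. Hence, for any $n$ numbers $g_j$ with sum $X$,
$$\sum_jF(g_j,b)\ge\frac9{8n}Z^2,\qquad X\le\frac65(Z-nb),\qquad\text{where }Z=\Big(\frac56X+nb\Big)_+.\tag{17}$$
At vertex $1$, (17) and Cauchy–Schwarz give
$$\frac{\nu_1}2+X\le\frac12\Big(\nu_1+\frac32b_1\Big)-\Big(\frac34+\frac{6n}5\Big)b_1+\frac65Z\le\sqrt{\Gamma K_1},$$
where $\Gamma=1+3.68n+1.92n^2$. Therefore
$$K_1-\epsilon y\Big(\frac{\nu_1}2+X\Big)\ge-\frac{\epsilon^2\Gamma}4y^2.$$

At vertex $3$, the numbers $g_{3j}$ with $j\in I^+$ sum to $y$. Completing the square in $\nu_3+\frac32b_3$ gives
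$$K_3+\frac\epsilon2y\nu_3+\frac{\epsilon^2}{16}y^2\ \ge\ \frac34b_3^2+\sum_{j\in I^+}F(g_{3j},b_3)-\frac{3\epsilon}4yb_3\ \ge\ \frac{y^2}{1.92\sigma^2+1.28\sigma}.$$
For $b_3\le0$, the last step follows from (17) and Cauchy–Schwarz. For $b_3>0$, it follows from $F(g,b)\ge g_+^2+3g_+b$, which makes the sum at least $y^2/\sigma+3yb_3$.

Adding these estimates, the horizontal part is at least
$$\Big[\epsilon+\frac1{1.92\sigma^2+1.28\sigma}-\frac{\epsilon^2}4\Big(\Gamma+\frac14\Big)\Big]y^2.$$
Since $\Gamma+\frac14<2(d+3)^2$, the bracket is positive when $3(d+3)^2\le4c$. The cases with $c\le6$ are $(c,\sigma)=(5,1),(6,1),(6,2)$, and there the bracket exceeds $0.24$, $0.10$ and $0.09$ respectively. This proves the first claim.

For the second claim, take $s,s'>0$. Put the padding columns with negative bias at $(s,0)$ and those with positive bias at $(-s',0)$. Set $(\nu_1,b_1)=(\frac32s,-s)$ and $(\nu_3,b_3)=(\frac32s',-s')$, and let the other coordinates of $\mathbf z$ be zero. All terms $F$ in $\Phi$ vanish, so
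$$\Phi=\frac34s^2+\Big(\frac34+\epsilon\sigma\Big(\sigma+\frac34\Big)\Big)s'^2-\epsilon\sigma\Big(d+\frac34\Big)ss'.$$
This is negative for some $s,s'>0$ whenever
$$\Big(d+\frac34\Big)^2>\frac{c^2}{\sigma^2}+2c+\frac{3c}{2\sigma}.$$
For $\sigma\ge c/2$ the right side is at most $2c+7$, so the polygon is not a local minimum when $d^2\ge2c+7$. ∎
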